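# The joint bidiagonalization process with semiaccurate inner solves, and its matrix-vector complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the joint bidiagonalization (JBD) process of a pair $\{A,L\}$ solves a least squares problem with $C=(A^T,L^T)^T$. Semiorthogonalization keeps the Lanczos vectors orthogonal only to the square root of the target accuracy $\tau$. We ask, in exact arithmetic, whether the inner solves can be relaxed in the same way, and whether this or any other device saves work. We show that $2k$ steps with nondecreasing inner tolerances $\tau_i$ yield the $k$-step bidiagonal matrix with an error in its Chebyshev moments of $O(k^7\max_i\tau_i\tau_{2k+1-i})$. Tolerances of order $\sqrt\tau$ therefore suffice. However, no work can be saved to leading order in the worst case. For pairs with $\mathrm{cond}(C)\le\kappa$, $\kappa\ge2$, accessed only through matrix-vector products, every randomized algorithm needs, as $\tau\to0$, the cost of $k$ separate LSQR solves, with the same leading constant. This holds even if it computes only the last entry of the bidiagonal matrix. More generally, fix the number of rows of $A$. Then a smooth algebraic function of $A(C^TC)^{-1}A^T$ whose gradient has constant rank $r$ costs asymptotically exactly $r/2$ solves.

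## 1 Introduction

The joint bidiagonalization (JBD) process is a Krylov method for a large pair $\{A,L\}$ with $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$. Zha [17] introduced it to compute a partial generalized singular value decomposition (GSVD). We use the form that Kilmer, Hansen and Español [8] gave it for general-form regularization.

Assume that the stacked matrix has full column rank, and write its compact QR factorization as
$$C=\begin{pmatrix}A\\ L\end{pmatrix}=QR=\begin{pmatrix}Q_A\\ Q_L\end{pmatrix}R .\tag{1.1}$$
From a unit vector $b\in\mathbb R^m$, $k$ steps reduce $Q_A$ and $Q_L$ to
$$B_k=\begin{pmatrix}\alpha_1&&\\ \beta_2&\ddots&\\ &\ddots&\alpha_k\\ &&\beta_{k+1}\end{pmatrix},\qquad 
\widehat B_k=\begin{pmatrix}\hat\alpha_1&\hat\beta_1&&\\ &\ddots&\ddots&\\ &&\ddots&\hat\beta_{k-1}\\ &&&\hat\alpha_k\end{pmatrix}.\tag{1.2}$$
The factor $Q$ is never formed. Each step applies $QQ^T$ to one vector by solving a least squares problem, usually with LSQR [11]. If $\mathrm{cond}(C)\le\kappa$, a solve to accuracy $\tau$ takes at most about
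$$\ell(\tau)=\frac{\log(1/\tau)}{\log(1/\rho)},\qquad \rho=\frac{\kappa-1}{\kappa+1},\tag{1.3}$$
iterations. The whole process therefore takes about $k\,\ell(\tau)$.

Simon [15] proved that Lanczos vectors need to be orthogonal only to the square root of the working accuracy. Jia and Li [7] carried this principle over to the JBD process, provided that the inverses of the bidiagonal matrices stay moderate. They assume accurate inner solves. Li [9] later analyzed inaccurate solves and obtained error bounds of first order in the inner tolerance. Relaxation strategies [3, 16] loosen the inner tolerance as an outer residual decreases, but they preserve a converging solution and not the projected matrix itself. This leaves two questions. Does the square root principle extend to the inner solves? Since all the solves share one matrix, can their total cost be brought below $k\,\ell(\tau)$, for example by recycling [12]?

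In this paper we answer both questions, in exact arithmetic and for $\kappa\ge2$.

1. The principle extends if the process is continued to step $2k$. For nondecreasing tolerances, only the products $\tau_i\tau_{2k+1-i}$ need to be small (Theorem 3.1).
2. The worst-case cost cannot be reduced to leading order. With the error measured by Chebyshev moments, the randomized matrix-vector complexity of $B_k$ is $k\,\ell(\tau)$, up to an explicit lower-order term. The lower bound holds already for the single number $\beta_{k+1}$ (Theorem 4.2).
3. For fixed $m$ and $\tau\to0$, a smooth algebraic function of $Q_AQ_A^T$ whose gradient has constant rank $r$ has complexity $(r/2+o(1))\ell(\tau)$ (Theorem 5.1). For nondegenerate data with $2k\le m$, one Ritz value of step $k$ thus costs $k$ solves, whereas one generalized singular value costs half a solve.

The closest lower bounds we know concern one linear system. Nemirovski and Yudin [10] treated deterministic algorithms. Braverman, Hazan, Simchowitz and Woodworth [1] treated randomized ones, and Dereziński, Epperly and Meyer [4] brought the randomized bound within a factor of about four of the upper bound. Bounds that grow with the number of requested vectors are known for eigenspaces and low-rank approximation [14, 18]. In our bound the factor $k$ appears although the output is one number, and the leading constant is exact. We take from [1] the idea that adaptive queries leave a block of a random matrix untouched. The upper bounds use the classical fact that the Galerkin error in a functional is a product of two errors; see, e.g., [13].

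Section 2 reviews the process and defines the cost. Section 3 analyzes semiaccurate inner solves, and Section 4 proves the lower bound. Section 5 determines the cost of individual quantities, and Section 6 concludes. Two lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the 2-norm, $\preceq$ for the semidefinite order, and $P_{\mathcal X}$ for the orthogonal projector onto $\mathcal X$. Gradients on symmetric matrices refer to the trace inner product. The symbols $a_0,a_1,\dots$ denote positive absolute constants.

## 2 Joint bidiagonalization process and its cost

Put $E=(I_m,0_{m\times p})^T$, $u_1=b$ and $\tilde v_0=0$. The JBD process generates orthonormal vectors $u_i$ and orthonormal vectors $\tilde v_i$ by
$$\alpha_i\tilde v_i=QQ^TEu_i-\beta_i\tilde v_{i-1},\qquad \beta_{i+1}u_{i+1}=E^T\tilde v_i-\alpha_iu_i .\tag{2.1}$$
This is the lower Lanczos bidiagonalization of $Q_A$. If it terminates, we set the remaining entries of $B_k$ to zero. With $\hat\beta_0=0$, the entries of $\widehat B_k$ satisfy [7, 8]
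$$\hat\alpha_i^2=1-\alpha_i^2-\beta_{i+1}^2-\hat\beta_{i-1}^2,\qquad \hat\beta_i=\alpha_{i+1}\beta_{i+1}/\hat\alpha_i .\tag{2.2}$$

All these numbers depend only on $b$ and
$$M=Q_AQ_A^T=A(C^TC)^{-1}A^T,\qquad 0\preceq M\preceq I .$$
The nonzero eigenvalues of $M$ are the nonzero numbers $c_i^2$, where $\{c_i,s_i\}$ are the generalized singular values. The singular values of $B_k$ are the Ritz values approximating the $c_i$.

We recall the classical relation with the moments $\mu_j=b^TM^jb$; see [5]. Set $\gamma_{2i-1}=\alpha_i$, $\gamma_{2i}=\beta_{i+1}$, $\Delta_{-2}=\Delta_{-1}=1$, and
$$\Delta_{2i}=\det(\mu_{h+l})_{h,l=0}^{i},\qquad \Delta_{2i+1}=\det(\mu_{h+l+1})_{h,l=0}^{i}.$$
These are the Gram determinants of $b,\dots,M^ib$ and of $Q_A^Tb,\dots,Q_A^TM^ib$. Hence, until termination,
$$\frac{\Delta_j}{\Delta_{j-2}}=\gamma_1^2\cdots\gamma_j^2,\qquad 
\gamma_j^2=\frac{\Delta_j\Delta_{j-3}}{\Delta_{j-1}\Delta_{j-2}},\qquad 
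\frac{\partial\gamma_j^2}{\partial\mu_j}=\frac{\Delta_{j-3}}{\Delta_{j-1}}.\tag{2.3}$$
So $\gamma_j$ is a function of $\mu_1,\dots,\mu_j$. Conversely, $\mu_j=e_1^T(B_kB_k^T)^je_1$ for $j\le2k$.

The entries of $B_k$ can be ill-conditioned functions of the data, so for statements about all pairs we measure the error through moments. Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind, and let $t_j(x)=\mathsf T_j(2x-1)$.

**Definition 2.1.** The *quadrature error* of a $(k+1)\times k$ lower bidiagonal matrix $\bar B$ is
$$\max_{j\le2k}\big|e_1^Tt_j(\bar B\bar B^T)e_1-b^Tt_j(M)b\big| .$$

**Definition 2.2.** An *algorithm of cost $N$* receives $b$, the dimensions and the parameters of the problem. It makes at most $N$ matrix-vector products with each of $A,A^T,L,L^T$. It may be adaptive and randomized, and all other computation is free. It *solves* a problem on a class of inputs if it succeeds with probability at least $2/3$ on each input of the class. The *complexity* is the least cost of such an algorithm.

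For a right-hand side $y$, LSQR produces at cost $j$ a vector $Cx$ with $\|QQ^Ty-Cx\|\le2\rho^j\|QQ^Ty\|$. This is the standard conjugate gradient bound. Relative accuracy $\theta$ therefore costs at most $\lceil\ell(\theta/2)\rceil$.

**Remark 2.1.** For special pairs the solves can share their work. Let $L=I$, $f=A^Tb$ and $G=C^TC$. Then $\mu_j=f^T(G-I)^{j-1}G^{-j}f$. The function $(x-1)^{j-1}x^{-j}$ has its only pole at zero, and $N$ Lanczos steps on $G$ give a Gauss rule exact to degree $2N-1$. By Bernstein's approximation theorem the error is at most $\rho^{(2-o(1))N}$. So for every fixed $k$, quadrature error $\tau$ costs only $(1/2+o(1))\ell(\tau)$. We shall see that none of this saving survives for general $L$.

Two elementary lemmas will be needed.

**Lemma 2.1.** *For $j\ge1$ there are numbers $w_{il}\ge0$ with sum $2j^2$ such that, for all square matrices $X,X'$ of the same order,*
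$$t_j(X)-t_j(X')=\sum_{i+l\le j-1}w_{il}\,t_i(X)(X-X')t_l(X').\tag{2.4}$$
*In particular, $\|t_j(X)-t_j(X')\|\le2j^2\|X-X'\|$ if $0\preceq X,X'\preceq I$.*

*Proof.* The three-term recurrence gives, by induction,
$$\mathsf T_j(Y)-\mathsf T_j(Y')=\mathsf U_{j-1}(Y)(Y-Y')+2\sum_{l=1}^{j-1}\mathsf U_{j-1-l}(Y)(Y-Y')\mathsf T_l(Y').$$
Each $\mathsf U_i$ is a nonnegative combination of $\mathsf T_0,\dots,\mathsf T_i$ with total weight $i+1$. The weights thus add up to $j+2\sum_{l=1}^{j-1}(j-l)=j^2$. Take $Y=2X-I$ and $Y'=2X'-I$. ∎

**Lemma 2.2.** *Let $\phi(M)=f(\mu_1,\dots,\mu_r)$ with $f$ smooth, and put $f_j=\partial f/\partial\mu_j$. If $f_r\ne0$ and $K=(b,Mb,\dots,M^{r-1}b)$ has rank $r$, then $\nabla\phi(M)$ has rank $r$. If $m=r$, then*
$$|\det\nabla\phi(M)|=|f_r|^r\Delta_{2r-2}.\tag{2.5}$$

*Proof.* We have $\nabla\mu_j=\sum_{i+l=j-1}M^ibb^TM^l$. Hence $\nabla\phi=KHK^T$, where $H_{il}=f_{i+l-1}$ for $i+l\le r+1$ and $H_{il}=0$ otherwise. The matrix $H$ is antitriangular with antidiagonal $f_r$, and $\det(K^TK)=\Delta_{2r-2}$. ∎

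## 3 A semiaccuracy strategy for the JBD process

We run the process for twice the desired number of steps and then bidiagonalize the resulting projection.

**Algorithm 1.** The input is $k$ and tolerances $0<\tau_1\le\dots\le\tau_{2k}\le1$.

1. Set $u_1=b$. For $i=1,\dots,2k$, perform lines 2–4.
2. Use LSQR to find $y_i\in\mathrm{span}(C)$ with $\|y_i-QQ^TEu_i\|\le\tau_i$. If $\tau_i=1$, take $y_i=0$.
3. Orthonormalize $y_i$ against $\tilde v_1,\dots,\tilde v_{i-1}$ to obtain $\tilde v_i$. Leave the loop if the remainder is zero.
4. Orthonormalize $E^T\tilde v_i$ against $u_1,\dots,u_i$ to obtain $u_{i+1}$. Leave the loop if the remainder is zero.
5. Collect the computed $\tilde v_i$ in $\widetilde V$. Return the $k$-step lower bidiagonalization $\bar B_k$ of $E^T\widetilde V$, started from $b$.

Line 5 uses no products with $A$ or $L$. It can be carried out on the small Hessenberg matrix of coefficients from line 4.

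**Theorem 3.1.** *The quadrature error of $\bar B_k$ is at most*
$$72(2k)^7\max_{1\le i\le k}\tau_i\tau_{2k+1-i}.\tag{3.1}$$

*Proof.* Put $\bar M=E^T\widetilde V\widetilde V^TE$ and $W=M-\bar M=E^T(QQ^T-\widetilde V\widetilde V^T)E$. The middle factor is an orthogonal projector, because $\mathrm{span}(\widetilde V)\subset\mathrm{span}(C)$. Hence $0\preceq W\preceq I$ and
$$\|W^{1/2}u\|=\mathrm{dist}\big(QQ^TEu,\ \mathrm{span}(\widetilde V)\big).\tag{3.2}$$

Suppose that line 2 is executed $q$ times, and let $\mathcal U_h=\mathrm{span}(u_1,\dots,u_{\min(h,q)})$. Let $X$ be either $M$ or $\bar M$. Since $\widetilde V\widetilde V^Ty_h=y_h$ and $\widetilde V\widetilde V^TQQ^T=\widetilde V\widetilde V^T$, we have
$$\|W^{1/2}u_h\|\le\tau_h,\qquad \|Xu_h-E^Ty_h\|\le\tau_h\qquad(h\le q).\tag{3.3}$$
Moreover $E^Ty_h\in\mathcal U_{h+1}$ for $h\le\min(q,2k-1)$, also when the loop is left early.

Fix $0\le i\le2k-1$ and represent $X$ in an orthonormal basis that begins with $u_1,\dots,u_q$. In each column $h\le\min(i,q)$, delete the entries below row $\min(h+1,q)$, and delete their mirror images as well. The resulting symmetric matrix $X'$ satisfies $X'\mathcal U_h\subset\mathcal U_{h+1}$ for $h\le i$. By (3.3),
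$$s:=\|X-X'\|\le\sqrt{2i}\,\tau_{i+1}.$$
The matrix $X''=(X'+sI)/(1+2s)$ satisfies the same inclusions, and $0\preceq X''\preceq I$ and $\|X-X''\|\le2s$. Thus $t_i(X'')b$ lies in $\mathcal U_{i+1}$ and has norm at most one. From (3.3) and Lemma 2.1,
$$\|W^{1/2}t_i(X)b\|\le\sqrt{i+1}\,\tau_{i+1}+4i^2s\le6(i+1)^{5/2}\tau_{i+1}.$$

For $j\le2k$, identity (2.4) now gives
$$\begin{aligned}|b^Tt_j(M)b-b^Tt_j(\bar M)b|&\le\sum_{i+l\le j-1}w_{il}\,\|W^{1/2}t_i(M)b\|\,\|W^{1/2}t_l(\bar M)b\|\\ &\le72j^7\max_{i+l\le j-1}\tau_{i+1}\tau_{l+1}.\end{aligned}$$
Here $\tau_{l+1}\le\tau_{2k-i}$ by monotonicity. Finally, $b^Tt_j(\bar M)b=e_1^Tt_j(\bar B_k\bar B_k^T)e_1$. ∎

Suppose that $\alpha_i,\beta_{i+1},\hat\alpha_i$ are nonzero for $i\le k$. By (2.2) and (2.3), the entries of $B_k$ and $\widehat B_k$ are then locally smooth functions of $\mu_1,\dots,\mu_{2k}$. Algorithm 1 followed by (2.2) therefore gives both matrices with entrywise error $O(\max_i\tau_i\tau_{2k+1-i})$, with a constant that depends on $B_k$.

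Three schedules satisfy $\tau_i\tau_{2k+1-i}=\tau$ for all $i$:

- $k$ solves with tolerance $\tau$, followed by tolerance $1$, which is the usual process;
- $2k$ *semiaccurate* solves with tolerance $\sqrt\tau$;
- the geometric schedule $\tau_i=\tau^{1-i/(2k+1)}$.

Every schedule with this property has the same cost bound,
$$\sum_{i=1}^{2k}\lceil\ell(\tau_i/2)\rceil\le k\,\ell(\tau/4)+2k .\tag{3.4}$$
We show next that no algorithm improves its leading term.

## 4 The JBD process and the least number of products

From now on $\kappa\ge2$, so $\rho\ge1/3$. Fix an $m\times m$ matrix $M_0$ with $0\preceq M_0\prec I$ and a radius $0<\eta\le1/2$. Put
$$F=(I-M_0)^{1/2},\qquad \mathcal B=\{M=M^T:\ \|M-M_0\|\le\eta\}.$$
Let $\mathcal C(\kappa,\mathcal B)$ be the class of pairs, with any $n$ and $p$, for which $\mathrm{cond}(C)\le\kappa$ and $M\in\mathcal B$.

We construct a random pair that is hard for algorithms of cost $N$. With a sufficiently large absolute constant $\Lambda_0$, set
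$$\Lambda=\lceil\Lambda_0(N+m+\kappa)\rceil,\quad d=\Lambda^3,\quad \nu=\lfloor(\rho-2/\Lambda)^2d\rfloor,\quad \delta=\sqrt\eta/\Lambda .$$
Let $\Gamma\in\mathbb R^{d\times\nu}$ have independent $\mathcal N(0,1/d)$ entries, and let $J$ consist of the first $m$ columns of $I_\nu$. Define
$$A=\begin{pmatrix}M_0^{1/2}&\delta FJ^T\end{pmatrix},\qquad 
L=\begin{pmatrix}F&-\delta M_0^{1/2}J^T\\ 0&\Gamma\end{pmatrix}.\tag{4.1}$$
Since $F$ and $M_0^{1/2}$ commute, $C^TC=\mathrm{diag}(I_m,G)$ with $G=\delta^2JJ^T+\Gamma^T\Gamma$. Therefore
$$M=M_0+F\Theta F,\qquad \Theta=\delta^2J^TG^{-1}J .\tag{4.2}$$

We use the following fact [2, Theorem II.13].

**(G)** If $i\ge j$, then with probability at least $1-2e^{-t^2/2}$ all singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt i$.

Take $t=\sqrt\Lambda$. On an event $\mathcal E_0$ of probability at least $9/10$, the singular values of both $\Gamma$ and $C$ lie in $[1-\rho,1+\rho]$. There $\|\Theta\|\le\delta^2/(1-\rho)^2\le\delta^2\kappa^2\le\eta$, so the pair belongs to $\mathcal C(\kappa,\mathcal B)$.

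The next two lemmas are proved in the Appendix. The first says that each product with $\Gamma$ shrinks the volume spanned by the residuals of the columns of $J$ by a factor of about $\rho$ at best, however many columns there are.

**Lemma 4.1.** *Run an algorithm of cost $N$ on (4.1). Its random choices and the answers it receives can be enlarged to a history that determines subspaces $\mathcal X\subset\mathbb R^\nu$ and $\mathcal Y\subset\mathbb R^d$, with $\dim\mathcal X\le N$, $\dim\mathcal Y\le2N$ and $\Gamma\mathcal X\subset\mathcal Y$, such that the following hold.*

*(i) Given the history, $P_{\mathcal Y}\Gamma$ is known, and $\Gamma'=P_{\mathcal Y^\perp}\Gamma$, as a map from $\mathcal X^\perp$ to $\mathcal Y^\perp$, has independent $\mathcal N(0,1/d)$ entries.*

*(ii) The formula*
$$z^T\Psi z=\min\{\|f\|^2:\ f\in\mathcal X^\perp,\ Jz-f\in\Gamma^T\mathcal Y\}\tag{4.3}$$
*defines an $m\times m$ matrix $\Psi\succeq0$. On an event $\mathcal E_1$ of probability at least $9/10$, every matrix $Z$ with $m$ rows satisfies*
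$$\det(Z^T\Psi Z)\ge a_1\rho^{2N}\det(Z^TZ).\tag{4.4}$$

**Lemma 4.2.** *Let $m=r\ge2$, $b=e_1$ and $\eta=1/(64r^6)$. Let $M_0=B_*B_*^T$, where $B_*$ is the $r\times r$ lower bidiagonal matrix with $1/2$ on both diagonals. Then $\det(I-M_0)\ge4^{-r}$. Every $M\in\mathcal B$ satisfies $0\prec M\prec I$ and*
$$\tfrac12\le\Delta_j(M)/\Delta_j(M_0)\le2\qquad(j\le2r-2).$$

**Definition 4.1.** A smooth function $\phi$ on an open set $\Omega$ of symmetric matrices is *algebraic of degree $D$* if there is a polynomial $\Phi(M,z)$, of degree at most $D$ in $M$, such that $\Phi(M,\phi(M))=0$ and $\Phi(M,\cdot)\not\equiv0$ for every $M\in\Omega$.

**Theorem 4.1.** *Let $\phi$ be algebraic of degree $D$ on $\Omega\supset\mathcal B$. Suppose that for each $M\in\mathcal B$ the matrix $F\nabla\phi(M)F$ has exactly $r\ge1$ nonzero eigenvalues, and that the geometric mean of their moduli is at least $\sigma>0$. If an algorithm of cost $N$ computes $\phi(M)$ with absolute error at most $\tau$ on $\mathcal C(\kappa,\mathcal B)$, then*
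$$\tau\ge\frac{a_0\,\sigma\eta}{D\,(N+m+\kappa)^7}\;\rho^{2N/r}.\tag{4.5}$$

*Proof.* Run the algorithm on (4.1) and call its output $\bar\phi$. We show that $\phi(M)$ is sensitive to one random variable on which $\bar\phi$ does not depend.

Put $X=G^{-1}J$. Then $\Gamma^T\Gamma X=J(I-\Theta)$, so
$$J(I-\Theta)z=\Gamma^TP_{\mathcal Y}\Gamma Xz+\Gamma'^T\Gamma'Xz .$$
The first term lies in $\Gamma^T\mathcal Y$ and the second in $\mathcal X^\perp$. On $\mathcal E_0$ we have $\|\Gamma'\|\le2$, and (4.3) gives
$$(I-\Theta)\Psi(I-\Theta)\preceq4X^T\Gamma'^T\Gamma'X .\tag{4.6}$$

On $\mathcal E_0\cap\mathcal E_1$, consider the symmetric operator
$$S=\delta^2\,\Gamma'XF\,\nabla\phi(M)\,FX^T\Gamma'^T$$
on $\mathcal Y^\perp$. Write $F\nabla\phi(M)F=Z\Xi Z^T$, where $Z$ has $r$ orthonormal columns and $|\det\Xi|\ge\sigma^r$. Apply (4.6), and then (4.4) to the matrix $(I-\Theta)Z$. Since $\|\Theta\|\le1/2$, the operator $S$ has $r$ nonzero eigenvalues, and the product of their moduli is
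$$\delta^{2r}|\det\Xi|\,\det(Z^TX^T\Gamma'^T\Gamma'XZ)\ge a_1(\delta^2\sigma/16)^r\rho^{2N}.$$
Hence
$$\|S\|\ge a_2\delta^2\sigma\rho^{2N/r}.\tag{4.7}$$

Given the history, draw a standard Gaussian vector $\xi\in\mathcal Y^\perp$ independently of $\Gamma$, and let $y=\xi/\|\xi\|$. Diagonalize $S$, and condition on all coordinates of $\xi$ except the one belonging to an eigenvalue of largest modulus. The density of a squared standard Gaussian is decreasing, so
$$\Pr\big(|\xi^TS\xi|\le\varepsilon\|S\|\big)\le\Pr\big(\xi_1^2\le2\varepsilon\big)\le2\sqrt{\varepsilon/\pi}.$$
Take $\varepsilon=10^{-3}$. By Markov's inequality, $\Pr(\|\xi\|^2>20d)\le1/20$. Thus (4.7) implies, with conditional probability at least $9/10$,
$$|y^TSy|\ge\zeta:=a_3\delta^2\sigma\rho^{2N/r}/d .$$
The probability that $\mathcal E_0$ occurs and the algorithm succeeds is at least $3/5$. Therefore
$$\Pr\big(M\in\Omega,\ \ |\phi(M)-\bar\phi|\le\tau,\ \ |y^TSy|\ge\zeta\big)\ge\tfrac35-\tfrac1{10}-\tfrac1{10}=\tfrac25 .\tag{4.8}$$

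We now bound this probability from above. Write $\Gamma^Ty=e^{t/2}\omega$ with $\|\omega\|=1$. Condition on the history, on $y$, on $\omega$ and on $(I-yy^T)\Gamma$. This fixes $\bar\phi$, and only $t$ remains random. By Lemma 4.1(i), $de^t$ is chi-squared with $2h=\dim\mathcal X^\perp\le d$ degrees of freedom. The density of $t$ is largest where $de^t=2h$, and by Stirling's inequality it is at most $\sqrt{h/(2\pi)}\le\sqrt d$.

The matrix $G$ is a fixed matrix plus $e^t\omega\omega^T$. Differentiating (4.2) gives
$$\frac{\mathrm d}{\mathrm dt}\phi(M(t))=-y^TSy\qquad\text{whenever }M(t)\in\Omega .$$
Let $\mathcal I$ be the set of $t$ for which the event in (4.8) occurs, and suppose that it is not empty. By the Sherman–Morrison formula, $M(t)$ then moves injectively along a straight line that meets $\Omega$. Restricted to this line, $\Phi$ is a nonzero polynomial in two variables. So for all but finitely many $z$, the equation $\phi(M(t))=z$ has at most $D$ solutions. The change of variables formula gives
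$$\zeta\,|\mathcal I|\le\int_{\mathcal I}\Big|\frac{\mathrm d}{\mathrm dt}\phi(M(t))\Big|\,\mathrm dt\le2D\tau .$$
Thus $2/5\le2D\tau\sqrt d/\zeta$. Substituting $d=\Lambda^3$ and $\delta^2=\eta/\Lambda^2$ proves (4.5). ∎

We can now determine the complexity of the JBD process.

**Theorem 4.2.** *Let $k\ge1$, $\kappa\ge2$ and $0<\tau\le1/3$. Let $N_*$ be the complexity of computing a $(k+1)\times k$ lower bidiagonal matrix with quadrature error at most $\tau$, over all unit vectors $b$ and all pairs of any dimensions with $\mathrm{cond}(C)\le\kappa$. Then*
$$|N_*-k\,\ell(\tau)|\le a_4\,k\,\frac{\log\big(k\kappa\log(1/\tau)\big)}{\log(1/\rho)} .\tag{4.9}$$
*The lower bound in (4.9) also holds for computing $\beta_{k+1}$ alone with absolute error at most $\tau$.*

*Proof.* For the upper bound, use Algorithm 1 with $\tau_i\tau_{2k+1-i}=\tau/(72(2k)^7)$. Then apply Theorem 3.1, (3.4) and $\log(1/\rho)\le\log3$.

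For the lower bound, take the data of Lemma 4.2 with $r=2k$. An algorithm for the first problem determines $\phi=b^Tt_r(M)b$ within $\tau$. Since $0\le\beta_{k+1}\le1$, an algorithm for the second determines $\phi=\gamma_r^2$ within $2\tau$. The determinant $\Delta_j$ has degree at most $\lfloor(j+1)^2/4\rfloor$ in $M$. So by (2.3), both functions are algebraic of degree $r^2$ near $\mathcal B$.

At $M_0$ we have $\gamma_j=1/2$ for $j\le2r-1$. Hence $\Delta_j/\Delta_{j-2}=4^{-j}$ and $\Delta_{2r-2}=4^{-r(r-1)}$ there. In the notation of Lemma 2.2, the first function has $f_r=2^{2r-1}$. The second has $f_r=\Delta_{r-3}/\Delta_{r-1}\ge4^{r-2}$ on $\mathcal B$. In both cases (2.5) and Lemma 4.2 give
$$|\det(F\nabla\phi(M)F)|^{1/r}\ge\tfrac14\cdot4^{r-2}\cdot\tfrac12\,4^{-(r-1)}=\tfrac1{32}.$$
By Theorem 4.1, the cost $N$ satisfies
$$\tau\ge a_5\,k^{-8}(N+2k+\kappa)^{-7}\rho^{N/k}.$$
If $N>k\,\ell(\tau)$, there is nothing to prove. Otherwise $N\le\frac12k\kappa\log(1/\tau)$, because $\log(1/\rho)\ge2/\kappa$. Use this in the polynomial factor and take logarithms. ∎

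In particular, $N_*/(k\,\ell(\tau))\to1$ whenever $\log(k\kappa)=o(\log(1/\tau))$. The lower bound remains true if $A$ is given explicitly, since $A$ is not random in (4.1). It also holds for tall $A$, since zero rows may be appended to $A$ and $b$.

**Remark 4.1.** The lower bound covers backward error as well. Suppose that $\bar B$ is the exact $k$-step bidiagonalization, from $b$, of a matrix within $\tau$ of $Q_A$. Then $\bar B/(1+\tau)$ belongs to a contraction $Q'$ with $\|Q'Q'^T-M\|\le4\tau$. By Lemma 2.1 its quadrature error is at most $32k^2\tau$.

## 5 The cost of entries, Ritz values and generalized singular values

We show that the exponent in Theorem 4.1 is attained for every function whose gradient has constant rank. The following lemma resembles the classical fact that a function with a degenerate Hessian of constant rank is affine along straight leaves [6].

**Lemma 5.1.** *Let $\phi$ be smooth on $\Omega$, with $\nabla\phi$ of constant rank. Suppose that $H=H^T$, that $H\nabla\phi(M)=0$, and that $M+tH\in\Omega$ for $0\le t\le1$. Then $\phi$ and $\nabla\phi$ are constant on this segment.*

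*Proof.* Let $P(X)$ be the orthogonal projector onto the kernel of $\nabla\phi(X)$. It is smooth, because the rank is constant. Differentiating $P\,\nabla\phi\,P=0$ gives $P\,\nabla^2\phi[Y]\,P=0$ for every symmetric direction $Y$. By the symmetry of the Hessian, $\nabla^2\phi[PHP]=0$.

Hence $\nabla\phi$ is constant along the solution of $\dot X=P(X)HP(X)$, $X(0)=M$, and so is $P$. Since $P(M)HP(M)=H$, the solution is $M+tH$ for as long as this line stays in $\Omega$. Along it, the derivative of $\phi$ is $\mathrm{tr}(H\nabla\phi(M))=0$. ∎

**Theorem 5.1.** *Fix $m$, $\kappa\ge2$ and a ball $\mathcal B$ as in Section 4. Let $\phi$ be algebraic on $\Omega\supset\mathcal B$, with $\nabla\phi$ of constant rank $r\ge1$. As $\tau\to0$, the complexity of computing $\phi(M)$ with absolute error at most $\tau$ on $\mathcal C(\kappa,\mathcal B)$ is*
$$\Big(\frac r2+o(1)\Big)\ell(\tau).\tag{5.1}$$
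*The upper bound is attained by a deterministic algorithm.*

*Proof.* In this proof, constants may depend on $\phi$, $\mathcal B$ and $\kappa$. By compactness, Theorem 4.1 applies with some $\sigma>0$. As in the proof of Theorem 4.2, it gives $N\ge\frac r2\ell(\tau)-O(\log\log(1/\tau))$.

For the upper bound put $\theta=\exp(-\sqrt{\log(1/\tau)})$. We maintain a subspace $\mathcal S\subset\mathrm{span}(C)$, initially zero, and the computable matrix $\bar M=E^TP_{\mathcal S}E$. Let $W=M-\bar M\succeq0$.

To *refine at $u$* means to run LSQR on the right-hand side $(I-P_{\mathcal S})Eu$ to relative accuracy $\theta$, and to add the resulting vector $Cx$ to $\mathcal S$. This costs $\lceil\ell(\theta/2)\rceil$. By (3.2), it multiplies $\|W^{1/2}u\|$ by at most $\theta$. It never increases $W$ in the semidefinite order.

First refine at $e_1,\dots,e_m$. From then on $\|W\|\le m\theta^2$. For small $\tau$, all matrices used below therefore lie in a fixed, slightly larger closed ball inside $\Omega$. Then repeat the following cycle: compute an orthonormal basis of the range of $\nabla\phi(\bar M)$, and refine at each of its $r$ vectors.

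To analyze a cycle, let $P=P(M)$, $\bar P=P(\bar M)$ and $e=\|W^{1/2}(I-P)\|$. Then
$$\|W-PWP\|\le2\|W\|^{1/2}e=O(\theta e).$$
By Lemma 5.1, $\phi$ and $\nabla\phi$ take the same values at $M-PWP$ as at $M$. Expanding about $M-PWP$, we obtain $\|\bar P-P\|=O(\theta e)$ and
$$\phi(\bar M)-\phi(M)=-\mathrm{tr}\big(\nabla\phi(M)(I-P)W(I-P)\big)+O(\theta^2e^2)=O(e^2).\tag{5.2}$$
Thus $\|W^{1/2}(I-\bar P)\|=O(e)$ before the cycle. After it, the new matrix $W_+$ satisfies $\|W_+^{1/2}(I-\bar P)\|=O(\theta e)$. Using $\|\bar P-P\|=O(\theta e)$ again, we get
$$\|W_+^{1/2}(I-P)\|\le K_0\theta e$$
with a constant $K_0$.

Perform
$$j=\Big\lceil\frac{\log(1/\tau)}{2\log(1/(K_0\theta))}\Big\rceil=\tfrac12\sqrt{\log(1/\tau)}+O(1)$$
cycles. Then $e^2\le m\theta^2\tau$, and (5.2) shows that $\phi(\bar M)$ has error at most $\tau$ when $\tau$ is small. The total cost is
$$(m+rj)\lceil\ell(\theta/2)\rceil=\tfrac r2\,\ell(\tau)+O\big(\sqrt{\log(1/\tau)}\big).\qquad∎$$

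**Corollary 5.1.** *Fix $\kappa\ge2$, $m\ge2k$, a unit vector $b$, and $M_0$ with $0\prec M_0\prec I$ such that $b,M_0b,\dots,M_0^{m-1}b$ are linearly independent. Let $\mathcal B$ be a sufficiently small ball about $M_0$. On $\mathcal C(\kappa,\mathcal B)$, the complexity for absolute error $\tau$, divided by $\ell(\tau)$, has the following limits as $\tau\to0$.*

| Quantity | Limit |
|---|---|
| $\alpha_k$, or $\hat\beta_{k-1}$ when $k\ge2$ | $k-1/2$ |
| $\beta_{k+1}$, or $\hat\alpha_k$ | $k$ |
| all entries of $B_k$ and $\widehat B_k$ | $k$ |
| any one singular value of $B_k$ | $k$ |
| any prescribed $j$ of the values $c_1,\dots,c_m$ | $j/2$ |

*Proof.* Near $M_0$, the eigenvalues of $M$ are simple and lie in $(0,1)$, and the bidiagonal entries in (1.2) are positive. By (2.2) and (2.3), the squares of these entries are rational in $M$, with denominators that do not vanish. So the entries are algebraic. The same holds for the singular values of $B_k$, which are simple roots of $\det(z^2I-B_k^TB_k)$.

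The quantities in the first row depend on $\mu_1,\dots,\mu_{2k-1}$, and those in the second on $\mu_1,\dots,\mu_{2k}$. By (2.2) and (2.3), the derivative with respect to the last moment is nonzero. This is also true of an eigenvalue of $B_k^TB_k$. Its derivative with respect to $\beta_{k+1}^2$ is the square of the last component of its unit eigenvector, which is nonzero for an unreduced tridiagonal matrix. Lemma 2.2 and Theorem 5.1 give the first, second and fourth rows. The third follows from the second and Theorem 3.1, whose entrywise consequence is uniform on the compact set $\mathcal B$.

The gradient of $c_i^2$ has rank one, so $j$ applications of Theorem 5.1 give the upper bound in the last row. For the lower bound, take the sum of the $j$ prescribed values $c_i^2$. Its gradient is a projector of rank $j$. It is algebraic, being a root of $\prod_{|T|=j}(z-\sum_{i\in T}c_i^2)$, whose coefficients are polynomials in $M$. ∎

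The spectral gaps do not appear in the last row because $m$ is fixed while $\tau\to0$. They affect the lower-order terms.

## 6 Conclusion

We have shown that the square root principle of semiorthogonalization has a counterpart for the inner solves of the JBD process: accuracy in the first $k$ solves can be traded for accuracy in the next $k$. The trade leaves the leading cost unchanged, and in the worst case no matrix-vector algorithm reduces that cost. The reason is that $\beta_{k+1}$ has a gradient of rank $2k$, and each unit of rank costs half a solve.

These are worst-case results in exact arithmetic. They do not exclude savings from preconditioning, from a factorization of $C$, or from structure such as that in Remark 2.1. We have not analyzed or tested Algorithm 1 in floating point arithmetic, and we have not tried to optimize the power of $k$ in (3.1).

## A Appendix: Proofs of Lemma 4.1 and Lemma 4.2

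*Proof of Lemma 4.1.* Condition on the algorithm's random choices. Products with $A$ and $A^T$ reveal nothing about $\Gamma$. A product with $L$ requires one *right query* $\Gamma x$, and a product with $L^T$ requires one *left query* $\Gamma^Ty$. With each right query we also reveal $\Gamma^T\Gamma x$. Let $\mathcal X$ be the span of the right query vectors, and let $\mathcal Y$ be the span of the left query vectors and $\Gamma\mathcal X$.

We may discard queries whose answers are known. So each query has one of two forms.

- A left query is a unit vector $y\in\mathcal Y^\perp$. It reveals $g=\Gamma^Ty$, which is Gaussian on $\mathcal X^\perp$.
- A right query is a unit vector $x\in\mathcal X^\perp$. It reveals $\Gamma'x=\chi y$, where $\chi>0$ and $y\in\mathcal Y^\perp$ is a unit vector. It then reveals $\Gamma^Ty=\chi x+g$, where $g$ is Gaussian on $\mathcal X^\perp\cap x^\perp$.

Each step exposes a column or a row of the hidden Gaussian block, in orthonormal bases determined by the past. By orthogonal invariance, the remaining entries stay independent Gaussians. This proves (i) by induction.

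For (ii), let
$$\mathcal F(z)=(Jz+\Gamma^T\mathcal Y)\cap\mathcal X^\perp$$
be the feasible set in (4.3). Initially $\mathcal F(z)=\{Jz\}$ and $\Psi=I$. All these sets lie in the subspace $\mathcal D=(\mathrm{span}(J)+\Gamma^T\mathcal Y)\cap\mathcal X^\perp$. It is determined by the past and has dimension at most $m+2N$.

A left query replaces $\mathcal F(z)$ by $\mathcal F(z)+\mathbb Rg$. In this case put $\Pi=I-gg^T/\|g\|^2$. A right query replaces $\mathcal F(z)$ by $\Pi\mathcal F(z)$, where $\Pi=I-(\chi x+g)x^T/\chi$. In both cases the sets remain nonempty, and the new matrix $\Psi_+$ satisfies
$$z^T\Psi_+z=\min_{f\in\mathcal F(z)}\|\Pi f\|^2 .\tag{A.1}$$

We next find $\lambda\in(0,1]$ and a vector $w$ such that
$$\|\Pi f\|^2\ge\|f\|^2-(w^Tf)^2\quad(f\in\mathcal D),\qquad \|w\|^2\le1-\lambda .\tag{A.2}$$
For a left query, let $g_1=P_{\mathcal D}g$ and $g_2=g-g_1$. Then $w=g_1/\|g\|$ and $\lambda=\|g_2\|^2/\|g\|^2$ will do.

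For a right query, let $\mathcal D_1=(I-xx^T)\mathcal D$, $g_1=P_{\mathcal D_1}g$ and $g_2=g-g_1$. For $f=sx+f_1$ with $f_1\in\mathcal D_1$,
$$\|\Pi f\|^2=\|f_1-sg_1/\chi\|^2+s^2\|g_2\|^2/\chi^2 .$$
This form on $\mathbb Rx\oplus\mathcal D_1$ equals $\|f\|^2$ on the hyperplane $s=0$, so at most one of its eigenvalues is below one. The shear $(s,f_1)\mapsto(s,f_1-sg_1/\chi)$ has an inverse of norm at most $1+\|g_1\|/\chi$. The least eigenvalue is therefore at least
$$\lambda=\frac{\min(1,\|g_2\|^2/\chi^2)}{(1+\|g_1\|/\chi)^2},$$
and (A.2) follows.

Write $\mathcal F(z)=f_0(z)+\mathcal H$, where $\mathcal H=\mathcal F(0)$, $f_0$ is linear and $f_0(z)\perp\mathcal H$. Minimizing the right side of (A.2) over $\mathcal F(z)$ gives
$$z^T\Psi_-z:=z^T\Psi z-\frac{(w^Tf_0(z))^2}{1-\|P_{\mathcal H}w\|^2}.$$
By (A.1) and (A.2), $\Psi_+\succeq\Psi_-\succeq\lambda\Psi$. In particular, $\Psi$ stays positive definite almost surely. Also, $\Psi-\Psi_-$ has rank at most one. Let $Z$ have full column rank; otherwise (4.4) is trivial. Relative to $Z^T\Psi Z$, at most one eigenvalue of $Z^T\Psi_-Z$ differs from one, and it is at least $\lambda$. Hence
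$$\det(Z^T\Psi_+Z)\ge\lambda\det(Z^T\Psi Z).\tag{A.3}$$

It remains to bound $\lambda$. Given the past, $g_1$ is Gaussian in dimension at most $2\Lambda$, and $g_2$ in dimension at least $\nu-3\Lambda$. The number $\chi$ is the norm of a Gaussian vector in dimension between $d-2\Lambda$ and $d$. All coordinate variances are $1/d=\Lambda^{-3}$. Apply (G) with $j=1$ and $t=\sqrt\Lambda$. With probability at least $1-12\Lambda e^{-\Lambda/2}\ge9/10$, all queries satisfy
$$\|g_1\|=O(1/\Lambda),\qquad \|g_2\|\ge\rho-O(1/\Lambda),\qquad \chi=1+O(1/\Lambda),$$
with absolute constants. Then $\lambda\ge1-a_6/\Lambda$ for each left query, and $\lambda\ge\rho^2(1-a_6/\Lambda)$ for each right query. There are at most $N\le\Lambda$ queries of each kind. Multiplying the inequalities (A.3) proves (4.4). ∎

*Proof of Lemma 4.2.* The singular values of $B_*$ are $\cos(i\pi/(2r+1))$ for $i=1,\dots,r$. Thus the eigenvalues of $M_0$ are at distance at least $(2r+1)^{-2}>\eta$ from $0$ and $1$, and
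$$\det(I-M_0)=\prod_{i=1}^r\sin^2\frac{i\pi}{2r+1}=\frac{2r+1}{4^r}.$$

For polynomials $f,g$ of the same parity, put $\langle f,g\rangle_M=b^T(fg)(M^{1/2})b$. Fix $0\le j\le2r-2$. Then $\Delta_j(M)$ is the Gram determinant of the monomials $x^i$ with $0\le i\le j$ and $i\equiv j\pmod2$. The polynomials $\mathsf U_i$ with these indices span the same space. They are orthonormal for $M_0$, because the bidiagonalization recurrence with all coefficients $1/2$ is their three-term recurrence. Consequently,
$$\Delta_j(M)/\Delta_j(M_0)=\det\big(\langle\mathsf U_i,\mathsf U_l\rangle_M\big),$$
where the matrix has order at most $r$.

The product $\mathsf U_i\mathsf U_l$ is a nonnegative combination of the polynomials $\mathsf T_{2h}(x)=t_h(x^2)$ with $h\le2r-2$. Its total weight is $(i+1)(l+1)\le4r^2$. By Lemma 2.1, each entry of the Gram matrix differs from that of the identity by at most $4r^2\cdot8r^2\eta$. The Gram matrix is therefore within $32r^5\eta=1/(2r)$ of the identity in norm. Its determinant lies between $(1-1/(2r))^r\ge1/2$ and $(1+1/(2r))^r\le2$. ∎

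## References

1. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, COLT 2020; arXiv:1911.02212.
2. K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001.
3. V. Darrigrand, A. Dumitrasc, C. Kruse, U. Rüde, Inexact inner-outer Golub–Kahan bidiagonalization method: a relaxation strategy, arXiv:2208.01079.
4. M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
5. G. H. Golub, G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.
6. P. Hartman, L. Nirenberg, On spherical image maps whose Jacobians do not change sign, Amer. J. Math. 81 (1959).
7. Z. Jia, H. Li, The joint bidiagonalization process with partial reorthogonalization, arXiv:2001.04402.
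8. M. E. Kilmer, P. C. Hansen, M. I. Español, A projection-based approach to general-form Tikhonov regularization, SIAM J. Sci. Comput. 29 (2007).
9. H. Li, The joint bidiagonalization of a matrix pair with inaccurate inner iterations, arXiv:2303.06943.
10. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
11. C. C. Paige, M. A. Saunders, LSQR: an algorithm for sparse linear equations and sparse least squares, ACM Trans. Math. Software 8 (1982).
12. M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, S. Maiti, Recycling Krylov subspaces for sequences of linear systems, SIAM J. Sci. Comput. 28 (2006).
13. N. A. Pierce, M. B. Giles, Adjoint recovery of superconvergent functionals from PDE approximations, SIAM Rev. 42 (2000).
14. M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC 2018.
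15. H. D. Simon, Analysis of the symmetric Lanczos algorithm with reorthogonalization methods, Linear Algebra Appl. 61 (1984).
16. V. Simoncini, D. B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, SIAM J. Sci. Comput. 25 (2003).
17. H. Zha, Computing the generalized singular values/vectors of large sparse or structured matrix pairs, Numer. Math. 72 (1996).
18. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, Matrix-vector complexity of low-rank approximation, arXiv:2609.35840.
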